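\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\allowdisplaybreaks

\begin{document}
\title{A Short Convergence Proof for\\ Asymmetric Learning in Convex Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the asymmetric learning algorithm of Wang, Yi, Shen, Zavlanos, and Johansson, in which $N_z$ out of $N$ agents observe only their costs while the rest observe gradients. Their main theorem states that, in a strongly monotone game, the mean squared distance from the $T$-th iterate to the Nash equilibrium is $\cO(N_z^{2/3}N^{2/3}T^{-1/3}+(N-N_z)T^{-1})$. The difficulty is that the projection sets change with time and need not contain the equilibrium. We remove this difficulty by adding a small multiple of the squared norm of the iterate to its squared error. The resulting energy satisfies the usual one-step inequality of gradient descent, for both types of agents and with no term for the motion of the sets. One telescoping sum then proves the theorem, with the same assumptions, parameters, and dependence on $N$, $N_z$, and $T$. The same inequality also gives the regret bounds of the algorithm.
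\end{abstract}

\section{Introduction}

Convex games \cite{rosen} model competition in markets, auctions, and networks, where each participant controls one argument of a cost that depends on everyone's decisions. When such a game is repeated, the participants can improve their decisions from feedback. Learning rules are judged by their regret, which compares an agent's accumulated cost with that of its best fixed action, and by how fast the joint action approaches a Nash equilibrium.

Both criteria have been studied extensively when all agents receive the same kind of feedback. Projected gradient descent has regret $\cO(T^{1/2})$ \cite{zinkevich}. With cost values alone, \cite{flaxman} obtains $\cO(T^{3/4})$ by perturbing the action at random and projecting onto a shrunken action set, so that the perturbed action stays feasible. For strongly monotone games with such feedback, \cite{bravo} proves a mean squared error of $\cO(T^{-1/3})$ for a method that projects onto the original action sets. The rate is improved to $\cO(T^{-1/2})$ in \cite{drusvyatskiy}, which assumes a Lipschitz Jacobian and passes through the equilibrium of an auxiliary game. The same rate is obtained in \cite{tatarenko} for strongly stable equilibria, using Gaussian queries and higher smoothness.

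Wang, Yi, Shen, Zavlanos, and Johansson \cite{wang} allow the two kinds of feedback to coexist. They bound the regret of each agent and, as their main result, the last-iterate distance to the equilibrium $x^*$. Their zeroth-order agents project onto shrunken sets that expand from one episode to the next. Since these sets may exclude $x^*$, a projection can move the iterate away from it. The proof in \cite{wang} therefore follows a moving copy of $x^*$. It derives a recursion for each group of agents, converts between three error sequences, estimates the motion of the copy, and ends with an induction. We know of no other proof of this theorem.

The contributions of this paper are the following.
\begin{enumerate}
\item We give an energy that dominates the squared distance to any fixed action and is increased neither by the projection nor by the expansion of the projection set. These properties follow from one quadratic identity.
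\item We deduce the main theorem of \cite{wang} from a single telescoping recursion. No moving equilibrium, auxiliary game, or lemma on recursive sequences is needed, and the two groups of agents are handled together.
\item We obtain the regret theorem of \cite{wang} from the same energy.
\end{enumerate}

The closest precedent for our argument is the stabilized mirror descent of Fang, Harvey, Portella, and Friedlander \cite{fang}. They mix the iterate with a fixed anchor to cope with changing step sizes, and they analyze the corresponding mixture of distances. Our energy is such a mixture, used here to cope with changing projection sets. The other ingredients are standard. The sphere-sampling identity is from \cite{flaxman}, and the bias--variance balance in games is from \cite{bravo}. Telescoping with polynomial weights appears, for example, in \cite{lacoste}, and the summation in the regret bound is that of \cite{zinkevich}. Our proofs use no result of \cite{wang}.

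Section~\ref{sec:problem} describes the game and Section~\ref{sec:algorithm} recalls the algorithm. Section~\ref{sec:convex} introduces the energy and states the regret bounds. Section~\ref{sec:strong} treats the main theorem, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix, where parts A, B, and D prove the main theorem.

\section{Problem Definition}\label{sec:problem}

Agent $i\in\cN=\{1,\ldots,N\}$ chooses an action $x_i$ from a closed convex set $\cX_i\subset\mathbb{R}^d$ and pays $\cC_i(x)$, where $x=(x_i,x_{-i})\in\cX=\prod_j\cX_j$. The gradient with respect to $x_i$ is written $\nabla_i$. The zeroth-order agents $\cN_z=\{1,\ldots,N_z\}$ observe their costs, and the $N_f=N-N_z$ first-order agents $\cN_f=\cN\setminus\cN_z$ observe their gradients. Either group may be empty. Let $\mathbb{B}$ and $\mathbb{S}$ be the closed unit ball and the unit sphere of $\mathbb{R}^d$.

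The assumptions are those of \cite{wang} and concern every $i\in\cN$.

\begin{assumption}\label{as:convex}
The cost $\cC_i$ is convex in $x_i$. The set $\cX_i$ contains $r\mathbb{B}$, where $r>0$, and has diameter at most $D$.
\end{assumption}
\begin{assumption}\label{as:U}
$|\cC_i|\le U$ on $\cX$.
\end{assumption}
\begin{assumption}\label{as:L0}
$\cC_i$ is $L_0$-Lipschitz on $\cX$.
\end{assumption}
\begin{assumption}\label{as:L1}
$\nabla_i\cC_i$ is $L_1$-Lipschitz on $\cX$.
\end{assumption}

In particular, $\|x_i\|\le D$ and $\|\nabla_i\cC_i(x)\|\le L_0$ for $x\in\cX$. The game is $m$-strongly monotone, with $m>0$, if
\[
\sum_{i}\langle\nabla_i\cC_i(x)-\nabla_i\cC_i(x'),x_i-x_i'\rangle\ge m\|x-x'\|^2
\]
for all $x,x'\in\cX$. Such a game has a unique Nash equilibrium $x^*$ \cite{rosen}. Taking $x'=x^*$ and adding the optimality conditions $\langle\nabla_i\cC_i(x^*),x_i-x_i^*\rangle\ge0$ gives
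\begin{equation}\label{eq:stable}
\sum_i\langle\nabla_i\cC_i(x),x_i-x_i^*\rangle\ge m\|x-x^*\|^2,\quad x\in\cX.
\end{equation}

If the profile $\hat x_t$ is played in episode $t$, the regret of agent $i$ is
\[
\mathrm{R}_i(T)=\E\Big[\max_{p\in\cX_i}\sum_{t=1}^T\big(\cC_i(\hat x_t)-\cC_i(p,\hat x_{-i,t})\big)\Big].
\]
Constants hidden by $\cO$ may depend on $d,r,D,U,L_0,L_1,m$, but not on $N$, $N_z$, or $T$.

\section{The Asymmetric Learning Algorithm}\label{sec:algorithm}

This section writes Algorithm~1 of \cite{wang} as one update for all agents. Its parameters are perturbation radii $\delta_t$ and step sizes $\eta_{z,t}$, $\eta_{f,t}$.

In episode $t$, each agent $i\in\cN_z$ independently draws $u_{i,t}$ uniformly from $\mathbb{S}$ and plays $\hat x_{i,t}=x_{i,t}+\delta_tu_{i,t}$. For this agent, set
\[
g_{i,t}=\frac d{\delta_t}\cC_i(\hat x_t)u_{i,t},\quad
\lambda_{i,t}=1-\frac{\delta_t}r,\quad \eta_{i,t}=\eta_{z,t}.
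\]
Each agent $i\in\cN_f$ plays $\hat x_{i,t}=x_{i,t}$, and we set
\[
g_{i,t}=\nabla_i\cC_i(\hat x_t),\quad\lambda_{i,t}=1,\quad\eta_{i,t}=\eta_{f,t}.
\]
Thus $\|g_{i,t}\|$ is at most $dU/\delta_t$ in the first case and $L_0$ in the second. With $\mathcal{P}$ denoting Euclidean projection, every agent updates by
\begin{equation}\label{eq:update}
x_{i,t+1}=\mathcal{P}_{\lambda_{i,t}\cX_i}\big(x_{i,t}-\eta_{i,t}g_{i,t}\big).
\end{equation}
If $N_z=0$, we put $\delta_t=0$ and omit all terms that come from zeroth-order agents.

Throughout, $\delta_t$ is nonincreasing and $\delta_t\le t^{-1/4}$, as is the case in both theorems below. Define the constant
\[
t_0=1+\lceil(2/r)^4\rceil.
\]
For $t\ge t_0-1$, the factor $\lambda_{i,t}$ lies in $[1/2,1]$ and is nondecreasing in $t$. Since $\cX_i$ is convex and contains the origin, $x_{i,t}\in\lambda_{i,t-1}\cX_i\subseteq\lambda_{i,t}\cX_i$ for $t\ge t_0$. The rescaled iterates are therefore feasible:
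\begin{equation}\label{eq:y}
y_{i,t}:=x_{i,t}/\lambda_{i,t}\in\cX_i,\qquad t\ge t_0.
\end{equation}

For $t<t_0$, we need only that $x_t,\hat x_t\in\cX$, which the algorithm presupposes. This holds, for instance, if $\delta_1<r$ and $x_{i,1}\in\lambda_{i,1}\cX_i$. If $r$ is so small that $\delta_t\ge r$ in some initial episodes, those episodes may be run in any feasible way.

\section{Convergence Results for Convex Games}\label{sec:convex}

This section presents two lemmas and applies them to regret. Given a reference action $p\in\cX_i$, define the energy of agent $i$ by
\begin{equation}\label{eq:V}
V_{i,t}(p)=\|x_{i,t}-p\|^2+\Big(\frac1{\lambda_{i,t}}-1\Big)\|x_{i,t}\|^2.
\end{equation}
For a first-order agent, this is the squared distance to $p$. For a zeroth-order agent, the added term moves the center of the quadratic from $p$ to $\lambda_{i,t}p$, which belongs to the projection set. The added term also decreases as that set expands, so the expansion costs nothing.

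\begin{lemma}\label{lem:energy}
Under Assumption~\ref{as:convex}, the following hold on every sample path, for all $i\in\cN$, $p\in\cX_i$, and $t\ge t_0$:
\begin{align}
\|x_{i,t}-p\|^2&\le V_{i,t}(p)\le D^2,\label{eq:range}\\
V_{i,t}(p)&\le\|y_{i,t}-p\|^2+(1-\lambda_{i,t})D^2,\label{eq:upper}\\
V_{i,t+1}(p)&\le V_{i,t}(p)-2\eta_{i,t}\langle g_{i,t},y_{i,t}-p\rangle\nonumber\\
&\quad+2\eta_{i,t}^2\|g_{i,t}\|^2.\label{eq:step}
\end{align}
\end{lemma}

The link with \cite{fang} is visible in the variables \eqref{eq:y}. There, \eqref{eq:update} is a projected gradient step on $\cX_i$ followed by multiplication by $\lambda_{i,t}/\lambda_{i,t+1}$. This is a primal stabilization step in the sense of \cite{fang}, anchored at the origin.

The second lemma says that the feedback of every agent is, on average, a true gradient taken near $y_t$. For the analysis only, draw an independent uniform vector $w_t\in\mathbb{B}$ in each episode, and put
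\[
q^i_t=\begin{cases}(x_{i,t}+\delta_tw_t,\ \hat x_{-i,t}),&i\in\cN_z,\\ \hat x_t,&i\in\cN_f.\end{cases}
\]
Let $\E_t$ denote expectation conditional on everything drawn before episode $t$, which determines $x_t$ and $y_t$.

\begin{lemma}\label{lem:feedback}
Under Assumptions~\ref{as:convex} and~\ref{as:L0}, the following hold for all $i\in\cN$ and $t\ge t_0$:
\begin{enumerate}
\item $q^i_t\in\cX$, and the $j$-th block of $q^i_t-y_t$ has norm at most $D\delta_t/r$ for $j\in\cN_z$ and is zero for $j\in\cN_f$;
\item $\E_t[g_{i,t}]=\E_t[\nabla_i\cC_i(q^i_t)]$.
\end{enumerate}
\end{lemma}

Summing \eqref{eq:step} over time for one agent leads to Theorem~1 of \cite{wang}.

\begin{theorem}\label{thm:regret}
Under Assumptions~\ref{as:convex}--\ref{as:L0}, run \eqref{eq:update} with $\delta_t=(N_zt)^{-1/4}$, $\eta_{z,t}=N_z^{-1/4}t^{-3/4}$, and $\eta_{f,t}=t^{-1/2}$. For every $T\ge1$,
\[
\mathrm{R}_i(T)=\begin{cases}\cO\big(N_z^{1/4}T^{3/4}\big),&i\in\cN_z,\\ \cO\big(T^{1/2}\big),&i\in\cN_f.\end{cases}
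\]
\end{theorem}

The best action in hindsight depends on all the perturbations, so it cannot be treated as a constant under $\E_t$. Since \eqref{eq:step} holds for all $p$ simultaneously, this dependence affects only the noise term. The proof in Appendix~C controls that term uniformly in $p$, a familiar step in stochastic approximation (cf.\ \cite{nemirovski}).

\section{Convergence Results for Strongly Monotone Games}\label{sec:strong}

We now come to the main result, which is Theorem~2 of \cite{wang}. Its proof uses the two lemmas and is independent of Theorem~\ref{thm:regret}.

\begin{theorem}\label{thm:NE}
Consider an $m$-strongly monotone game satisfying Assumptions~\ref{as:convex}--\ref{as:L1}. Run \eqref{eq:update} with $\delta_t=N_z^{1/6}(Nt)^{-1/3}$ and $\eta_{z,t}=\eta_{f,t}=1/(mt)$. For every $T\ge1$,
\[
\E\|x_T-x^*\|^2=\cO\Big(N_z^{2/3}N^{2/3}T^{-1/3}+(N-N_z)T^{-1}\Big).
\]
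\end{theorem}

\noindent\emph{Proof Sketch:}
Let $V_t=\sum_iV_{i,t}(x_i^*)$, and sum \eqref{eq:step} over the agents. Lemma~\ref{lem:feedback} replaces the feedback by the gradients at $y_t$, where \eqref{eq:stable} and \eqref{eq:upper} apply. The result is
\[
t^2\,\E V_{t+1}\le(t-1)^2\,\E V_t+\cO\big((N_zNt)^{2/3}+N_f\big).
\]
This telescopes, and $V_T\ge\|x_T-x^*\|^2$. Appendix~D gives the full calculation with explicit constants.\hfill$\blacksquare$

The saving over \cite{wang} comes from three properties of the energy. Because it is monotone in $\lambda_{i,t}$, the differences $\delta_t-\delta_{t+1}$ never appear. Because it dominates the error to be bounded, no conversion between error sequences is required. Finally, the inner product in \eqref{eq:step} compares a feasible point with $x^*$ itself. Hence \eqref{eq:stable} applies directly, and no gradient at a shifted equilibrium has to be estimated.

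The last property also gives a small extension. Strong monotonicity enters only through \eqref{eq:stable}, which is strong stability of $x^*$ in the sense of \cite{mertikopoulos}. Theorem~\ref{thm:NE} thus remains true under this weaker hypothesis, which can hold in games that are not monotone \cite{tatarenko}.

\section{Conclusion}\label{sec:conclusion}

We gave a short proof of the equilibrium convergence theorem for asymmetric learning and derived the regret bounds from the same inequality. A quadratic correction to the squared error absorbs the changing projection sets, after which the ordinary analysis of gradient descent applies to all agents at once.

The correction is of first order in $\delta_t$. This suffices for the rate of \cite{wang}, but not for the rate $T^{-1/2}$ known in symmetric settings \cite{drusvyatskiy,tatarenko}. It would be interesting to find an equally simple monotone energy whose correction is of second order.

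\begin{thebibliography}{99}
\bibitem{rosen} J.~B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol.~33, pp.~520--534, 1965.
\bibitem{zinkevich} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{flaxman} A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan, ``Online convex optimization in the bandit setting: gradient descent without a gradient,'' in \emph{Proc. SODA}, 2005.
\bibitem{bravo} M.~Bravo, D.~S. Leslie, and P.~Mertikopoulos, ``Bandit learning in concave $N$-person games,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{drusvyatskiy} D.~Drusvyatskiy, M.~Fazel, and L.~J. Ratliff, ``Improved rates for derivative free gradient play in strongly monotone games,'' arXiv:2111.09456.
\bibitem{tatarenko} T.~Tatarenko and M.~Kamgarpour, ``Convergence rate of learning a strongly variationally stable equilibrium,'' in \emph{Proc. European Control Conference}, 2024, arXiv:2304.02355.
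\bibitem{wang} Z.~Wang, X.~Yi, Y.~Shen, M.~M. Zavlanos, and K.~H. Johansson, ``Asymmetric learning in convex games,'' arXiv:2307.08812.
\bibitem{fang} H.~Fang, N.~J.~A. Harvey, V.~S. Portella, and M.~P. Friedlander, ``Online mirror descent and dual averaging: keeping pace in the dynamic case,'' arXiv:2006.02585.
\bibitem{lacoste} S.~Lacoste-Julien, M.~Schmidt, and F.~Bach, ``A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method,'' arXiv:1212.2002.
\bibitem{nemirovski} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol.~19, pp.~1574--1609, 2009.
\bibitem{mertikopoulos} P.~Mertikopoulos and Z.~Zhou, ``Learning in games with continuous action sets and unknown payoff functions,'' \emph{Math. Program.}, vol.~173, pp.~465--507, 2019.
\end{thebibliography}

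\appendix

\subsection{Proof of Lemma~\ref{lem:energy}}

We drop the agent index. For $\lambda\in(0,1]$ and $a\in\mathbb{R}^d$, let
\begin{align}
\Phi_\lambda(a)&=\lambda^{-1}\|a\|^2-2\langle a,p\rangle+\|p\|^2\label{eq:form1}\\
&=\lambda^{-1}\|a-\lambda p\|^2+(1-\lambda)\|p\|^2,\label{eq:form2}
\end{align}
so that $V_t(p)=\Phi_{\lambda_t}(x_t)$. By \eqref{eq:form2},
\[
V_t(p)=\lambda_t\|y_t-p\|^2+(1-\lambda_t)\|p\|^2.
\]
Both norms are at most $D$, which gives \eqref{eq:upper} and the upper bound in \eqref{eq:range}. The lower bound is immediate from \eqref{eq:V}.

By \eqref{eq:form1}, $\Phi_\lambda$ is nonincreasing in $\lambda$. By \eqref{eq:form2}, projection onto a closed convex set containing $\lambda p$ does not increase $\Phi_\lambda$. Using these two facts in turn and then expanding \eqref{eq:form1}, we get
\begin{align*}
V_{t+1}(p)&\le\Phi_{\lambda_t}(x_{t+1})\le\Phi_{\lambda_t}(x_t-\eta_tg_t)\\
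&=V_t(p)-2\eta_t\langle g_t,y_t-p\rangle+\lambda_t^{-1}\eta_t^2\|g_t\|^2.
\end{align*}
Since $\lambda_t\ge1/2$, this proves \eqref{eq:step}.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:feedback}}

\noindent 1) For $j\in\cN_f$, the $j$-th block of $q^i_t$ is $x_{j,t}=y_{j,t}$. For $j\in\cN_z$, it has the form
\[
x_{j,t}+\delta_tv=y_{j,t}+\frac{\delta_t}r(rv-y_{j,t}),\qquad v\in\mathbb{B}.
\]
Both $y_{j,t}$ and $rv$ belong to $\cX_j$. Hence this block lies in $\cX_j$, within distance $D\delta_t/r$ of $y_{j,t}$.

\noindent 2) For $i\in\cN_f$, this is the definition of $g_{i,t}$. For $i\in\cN_z$, condition also on $\hat x_{-i,t}$, and let $f=\cC_i(\cdot,\hat x_{-i,t})$. By the divergence theorem, valid for Lipschitz functions, the integral of $\nabla f$ over a ball equals the integral of $f$ times the outer unit normal over its boundary. For the ball $x_{i,t}+\delta_t\mathbb{B}$, the ratio of boundary area to volume is $d/\delta_t$. Therefore
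\[
\E_w[\nabla f(x_{i,t}+\delta_tw)]=\frac d{\delta_t}\,\E_u[f(x_{i,t}+\delta_tu)u],
\]
with $w$ and $u$ uniform on $\mathbb{B}$ and $\mathbb{S}$. Averaging over $\hat x_{-i,t}$ proves the claim.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:regret}}

The episodes before $t_0$ contribute at most $2Ut_0$ to the regret. We may therefore take $T\ge t_0$ and let all sums run over $t_0\le t\le T$. Divide \eqref{eq:step} by $2\eta_{i,t}$ and sum by parts. Since $0\le V_{i,t}(p)\le D^2$ and $1/\eta_{i,t}$ is nondecreasing, every $p\in\cX_i$ satisfies
\begin{equation}\label{eq:linear}
\sum_t\langle g_{i,t},y_{i,t}-p\rangle\le\frac{D^2}{2\eta_{i,T}}+\sum_t\eta_{i,t}\|g_{i,t}\|^2.
\end{equation}
For $i\in\cN_f$, convexity shows that the left side bounds the regret against $p$ over these episodes. The right side is at most $(D^2/2+2L_0^2)\sqrt T$, as required.

For $i\in\cN_z$, put $\xi_t=\nabla_i\cC_i(q^i_t)-g_{i,t}$. The profiles $\hat x_t$ and $q^i_t$ differ only in block $i$, and by at most $2\delta_t$. Assumption~\ref{as:L0}, convexity at $q^i_t$, and part 1) of Lemma~\ref{lem:feedback} give
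\begin{align}
&\cC_i(\hat x_t)-\cC_i(p,\hat x_{-i,t})\nonumber\\
&\quad\le2L_0\delta_t+\langle\nabla_i\cC_i(q^i_t),x_{i,t}+\delta_tw_t-p\rangle\nonumber\\
&\quad\le(2+D/r)L_0\delta_t+\langle g_{i,t}+\xi_t,y_{i,t}-p\rangle.\label{eq:loss}
\end{align}
By part 2), $\E_t\xi_t=0$. Thus $\E\langle\xi_t,y_{i,t}\rangle=0$, and $\E\langle\xi_s,\xi_t\rangle=0$ for $s\ne t$. It follows that
\begin{align}
&\E\max_{p\in\cX_i}\sum_t\langle\xi_t,y_{i,t}-p\rangle\le D\,\E\Big\|\sum_t\xi_t\Big\|\nonumber\\
&\quad\le D\Big(\sum_t\E\|\xi_t\|^2\Big)^{1/2}\le D\sqrt T\Big(L_0+\frac{dU}{\delta_T}\Big).\label{eq:noise}
\end{align}
Summing \eqref{eq:loss} and using \eqref{eq:linear}, \eqref{eq:noise}, and $\delta_T\le1$, we obtain
\[
\mathrm{R}_i(T)=\cO\Big(\frac1{\eta_{z,T}}+\frac{\sqrt T}{\delta_T}+\sum_t\Big(\delta_t+\frac{\eta_{z,t}}{\delta_t^2}\Big)\Big).
\]
The first two terms both equal $N_z^{1/4}T^{3/4}$. Each summand is at most $2N_z^{1/4}t^{-1/4}$, so the sum is also $\cO(N_z^{1/4}T^{3/4})$.\hfill$\blacksquare$

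\subsection{Proof of Theorem~\ref{thm:NE}}

Let $t\ge t_0$, $V_t=\sum_iV_{i,t}(x_i^*)$, and $M=(N_zN)^{2/3}$. By Lemma~\ref{lem:feedback} and Assumption~\ref{as:L1}, every agent satisfies
\[
\|\E_tg_{i,t}-\nabla_i\cC_i(y_t)\|\le L_1D\sqrt{N_z}\,\delta_t/r.
\]
Apply \eqref{eq:stable} at $y_t\in\cX$ with $\|y_{i,t}-x_i^*\|\le D$, and then \eqref{eq:upper} with $N_z\le N\sqrt{N_z}$. This gives
\begin{align*}
&\sum_i\langle\E_tg_{i,t},y_{i,t}-x_i^*\rangle\\
&\quad\ge m\|y_t-x^*\|^2-L_1D^2N\sqrt{N_z}\,\delta_t/r\\
&\quad\ge mV_t-(L_1+m)D^2N\sqrt{N_z}\,\delta_t/r.
\end{align*}
We also have $\sum_i\|g_{i,t}\|^2\le d^2U^2N_z/\delta_t^2+L_0^2N_f$, and the choice of $\delta_t$ makes
\[
tN\sqrt{N_z}\,\delta_t=N_z/\delta_t^2=Mt^{2/3}.
\]
Summing \eqref{eq:step} over $i$, with $p=x_i^*$ and $\eta_{i,t}=1/(mt)$, therefore yields
\[
\E V_{t+1}\le\Big(1-\frac2t\Big)\E V_t+\frac c{t^2}\big(Mt^{2/3}+N_f\big),
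\]
where $c=2(L_1+m)D^2/(mr)+2(d^2U^2+L_0^2)/m^2$. Since $t(t-2)\le(t-1)^2$ and $V_t\ge0$,
\[
t^2\,\E V_{t+1}\le(t-1)^2\,\E V_t+c\big(Mt^{2/3}+N_f\big).
\]
For $T\ge t_0$, sum over $t_0\le t<T$. By \eqref{eq:range}, $V_{t_0}\le ND^2$ and $\|x_T-x^*\|^2\le V_T$. As $T-1\ge T/2$, we conclude that
\[
\E\|x_T-x^*\|^2\le\frac{4t_0^2D^2N}{T^2}+4c\Big(\frac M{T^{1/3}}+\frac{N_f}T\Big).
\]
This also holds for $T<t_0$, because the left side never exceeds $ND^2$. Finally, $N=N_z+N_f\le M+N_f$, so for all $T\ge1$,
\[
\E\|x_T-x^*\|^2\le4(t_0^2D^2+c)\Big(\frac{(N_zN)^{2/3}}{T^{1/3}}+\frac{N-N_z}T\Big).
\]
Neither $t_0$ nor $c$ depends on $N$, $N_z$, or $T$.\hfill$\blacksquare$

\end{document}
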